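# Point Sets Estimate Bipartite Matchings in Fewer Layers than Spectral Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

A matrix decomposition lets a graph network pass information over any distance in one step. Spectral filters use the resulting coordinates only through pooled sums. The Point Set Transformer (PST) of Wang, Li and Zhang also takes inner products between points. We show that this difference changes the depth needed to estimate the maximum matching size of an $n$-node bipartite graph within $\varepsilon n$. Firstly, deterministic filter networks need $\Omega(1/\varepsilon)$ layers once $n\ge C\varepsilon^{-3}\log^2(1/\varepsilon)$, even if every layer builds a new matrix from the current node features and decomposes it exactly. Plain message passing attains this bound up to a factor $O(\log n)$. Secondly, PST with per-channel attention needs only $O(\varepsilon^{-1/2}\log^9 n)$ layers, and as many rounds of the 2-FWL test suffice. Both results concern expressivity: nodes have no identifiers, arithmetic is exact, and widths and readouts are unrestricted.

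## 1 Introduction

Many graph properties depend on distant parts of the input. A message passing neural network (MPNN) moves information by one edge per layer, so such properties can require great depth. Decomposing a graph matrix removes this restriction, since the resulting node coordinates encode all powers of the matrix at once.

Networks read these coordinates in two ways. Spectral filters pool them into a global vector and multiply each node's coordinate by that vector (Defferrard et al., 2016; Geisler et al., 2024). The graph-to-set method of Wang et al. (2024) treats the nodes as points and lets attention act on their pairwise inner products. Wang et al. proposed to measure long-range capacity by depth, and showed that these inner products give shortest path distances in one step.

Distances from a marked node do not separate the two readings, because a filter also computes them in one step. We therefore turn to bipartite matching, where many augmenting paths compete for the same nodes. With unlimited depth, even an MPNN determines the matching size. The question is how much depth each use of the coordinates saves.

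We prove the following bounds for estimating the matching size within $\varepsilon n$. They are for deterministic networks without node identifiers, with exact arithmetic and unrestricted width.

| Model | Depth | Result |
|---|---|---|
| MPNN | $O(\varepsilon^{-1}\log n)$ | Proposition 4.2 |
| Filter network, decomposing anew in every layer | $\Omega(\varepsilon^{-1})$ if $n\ge C\varepsilon^{-3}\log^2(1/\varepsilon)$ | Theorem 4.1 |
| PST with per-channel attention, or 2-FWL | $O(\varepsilon^{-1/2}\log^9 n)$ | Theorem 4.3 |

**Differences from the usual depth arguments.** Neither main bound follows from receptive fields or from the convergence of color refinement.

- A filter layer sees the whole graph, knows the spectrum of its matrix and can solve linear systems exactly. Our lower bound hides a chain of gates behind exact cancellations, so that all this power uncovers only one gate per layer.
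- The 2-FWL test can take $\Omega(n)$ rounds to stabilize (Fürer, 2001). Our upper bound works with colorings that are still changing. It controls the resulting error by distances between heat kernels, which are functions of pairwise inner products.

In summary, in the stated range of $\varepsilon$, spectral filters save at most a logarithmic factor over message passing. Inner products between points give a quadratic saving, up to logarithmic factors.

## 2 Preliminary

All graphs are simple and bipartite, with $n\ge2$ nodes and adjacency matrix $A$. The only input feature of a node is its side, left or right. We write $\nu(G)$ for the size of a maximum matching, $\mathbf 1$ for the all-ones vector and $J$ for the all-ones matrix.

Given nonnegative edge weights, the *load* of a node is the total weight of its edges. A *fractional matching* has all loads at most 1. In a bipartite graph, $\nu(G)$ equals both the largest weight of a fractional matching and the smallest size of a vertex cover.

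**Definition 2.1.** A network *estimates matchings within $\varepsilon$ on $n$ nodes* if its output differs from $\nu(G)$ by at most $\varepsilon n$ for every $n$-node graph $G$.

Widths and parameters may depend on $n$ and $\varepsilon$. For fixed $n$ there are finitely many inputs, so we identify multi-layer perceptrons (MLPs) with arbitrary functions.

**Coordinates.** Let $Z=U\,\mathrm{diag}(\Lambda)U^T$ be a symmetric matrix, where $\Lambda$ lists its nonzero eigenvalues. For a permutation-equivariant function $f$, the *parameterized symmetric rank decomposition* (PSRD) of Wang et al. (2024) is $Q=U\,\mathrm{diag}(f(\Lambda))$. Such an $f$ takes equal values at equal eigenvalues. Hence, for two PSRDs $Q,Q'$ of $Z$, the matrix $QQ'^T$ is a polynomial in $Z$ whose coefficients depend only on the spectrum.

**2-FWL.** The 2-dimensional Folklore Weisfeiler–Leman test colors ordered pairs of nodes. The initial color $\chi^0(u,v)$ records equality, adjacency and the two input features. Each round sets
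$$\chi^{r+1}(u,v)=\Big(\chi^r(u,v),\ \{\!\!\{(\chi^r(u,w),\chi^r(w,v))\mid w\in V\}\!\!\}\Big).$$
By induction, $\chi^r(u,v)$ determines $\chi^r(v,u)$, $\chi^r(u,u)$ and $\chi^r(v,v)$. Two graphs *agree for $R$ rounds* if every value of $\chi^R$ occurs equally often in both.

## 3 Two Ways to Read a Point Set

This section defines the two models. All proofs are in Appendix A.

### 3.1 Filter Networks

We give filters considerable freedom, since this strengthens the lower bound.

**Definition 3.1.** Given node features $h_v$, a *filter layer* forms a symmetric matrix $Z\in\mathbb R^{nd\times nd}$ with $d\times d$ blocks
$$Z_{uv}=\zeta(h_u,h_v,A_{uv},[u=v]).$$
It computes two PSRDs $Q,Q'$ of $Z$ and updates
$$h_v\leftarrow\varphi\Big(h_v,\ Q_v\sum_u Q_u'^{\,T}\xi(h_u)\Big),$$
where $Q_v$ consists of the $d$ rows belonging to $v$. The width $d$ and the maps $\zeta,\xi,\varphi$ are arbitrary, and any finite number of such heads may feed $\varphi$. A *filter network* is a sequence of filter layers followed by an arbitrary function of the multiset of node features.

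The matrix $Z$ may be dense, and a nonsymmetric matrix can be placed in an off-diagonal block. The definition therefore includes message passing, global pooling, attention on node features and spectral convolutions of any order. Two layers solve a Laplacian system whose edge weights are arbitrary functions of the endpoint features.

### 3.2 Point Set Transformer

In PST, point $i$ carries scalar channels $s_i$ and vector channels $v_i$, initialized with its input feature and its PSRD coordinates. We use only the following operations of a PST layer.

1. It forms $s_i'$ by an MLP, and forms $v_i'$ by mixing the vector channels linearly.
2. It computes attention scores $a_{ij}$ by an MLP. The inputs are products of channels of $s_i$ and $s_j$, and inner products of channels of $v_i$ and $v_j$.
3. It sets $s_i\leftarrow\sum_j a_{ij}s_j'$ and $v_i\leftarrow\sum_j a_{ij}v_j'$.

Throughout, each channel has its own attention score. The output is an MLP of $\sum_i s_i$.

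**Proposition 3.2.** *For all $n$ and $R$, a PST with $R+1$ layers computes the histogram of $\chi^R$ on $n$-node graphs. It decomposes only one matrix, the identity plus the Laplacian.*

## 4 Expressivity

We first determine the depth of filter networks up to a logarithmic factor. We then show that inner products reduce it.

### 4.1 Filters Need Depth $1/\varepsilon$

**Theorem 4.1.** *There are constants $c,C>0$ with the following property. Let $0<\varepsilon<c$ and $n\ge C\varepsilon^{-3}\log^2(1/\varepsilon)$. Then there are $n$-node bipartite graphs $G,G'$ with $\nu(G)-\nu(G')>2\varepsilon n$ on which every filter network with at most $c/\varepsilon$ layers gives the same output. In particular, no such network estimates matchings within $\varepsilon$ on $n$ nodes.*

The graphs contain a chain of about $1/\varepsilon$ dense blocks. Many nodes matched into one block also have a few edges into the next, so a large surplus can be pushed along the chain. These edges carry little weight in any linear computation. A small set of extra nodes, joined to every later block except the next one, cancels their signal exactly. Each layer therefore discovers only one more block, while $G$ and $G'$ differ only at the far end.

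The bound is nearly attained without any decomposition.

**Proposition 4.2.** *For $0<\varepsilon\le1$, an MPNN with $O(\varepsilon^{-1}\log n)$ layers and a global readout estimates matchings within $\varepsilon$ on $n$ nodes.*

### 4.2 Inner Products Need Only Depth $1/\sqrt\varepsilon$

**Theorem 4.3.** *For $1/n\le\varepsilon\le1$ there is $R=O(\varepsilon^{-1/2}\log^9 n)$ such that any two $n$-node bipartite graphs that agree for $R$ rounds of 2-FWL satisfy*
$$|\nu(G)-\nu(G')|<\varepsilon n.$$
*Consequently, a PST with per-channel attention and $R+1$ layers estimates matchings within $\varepsilon$ on $n$ nodes.*

To see where the square root comes from, let $D=\nu(G)-\nu(G')$. Copy a maximum matching of $G$ into $G'$ by spreading each edge over its color class. Let $c_t$ be the weight that the copy at time $t$ puts on edges covered twice by a minimum vertex cover of $G'$.

The copy is inaccurate only where color classes are still splitting. Counting the splits gives $TD\lesssim n$ after $T$ steps, which is Proposition 4.2. However, when $c_t$ is small, the cover is a slowly varying signal for the diffusion defined by the copy. Pair colors record how far apart the heat kernels at the two ends of an edge are. This lets us transfer smoothness from the copy to the matching itself. If $c_t\approx c$ throughout, the result is
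$$T(c+D)\ \lesssim\ \sqrt{nc},\qquad\text{and hence}\qquad D\lesssim n/T^2,$$
up to logarithmic factors.

**Corollary 4.4.** *For $\varepsilon=n^{-1/3}\log n$, estimating matchings within $\varepsilon$ takes $\Omega(n^{1/3}/\log n)$ filter layers, while $O(n^{1/6}\log^9 n)$ PST layers suffice. Moreover, $O(\sqrt n\log^9 n)$ PST layers determine $\nu(G)$ exactly.*

The last statement is the case $\varepsilon=1/n$ of Theorem 4.3.

## 5 Related Work

**Optimization without node identifiers.** Blass et al. (2002) defined bipartite matching in fixed-point logic with counting. Anderson et al. (2015) extended this to general matching and linear programming. Stable color refinement determines the value of a linear program (Grohe et al., 2014), which underlies the representation theorem of Chen et al. (2023) for graph networks. These results allow refinement to run until it stabilizes, whereas Theorem 4.3 applies well before the worst-case stabilization time. Vasileiou et al. (2026) compare spectral and message passing networks and simulate polynomial filters by deeper MPNNs. Theorem 4.1 gives a task on which filters of unlimited order save almost no depth.

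**Iteration complexity.** First-order methods approximate bipartite matching in $\tilde O(1/\varepsilon)$ iterations (Sherman, 2017; Assadi et al., 2022). Proposition 4.2 is an expressivity version of that known rate. Lee and Sidford (2014) use leverage scores to solve flow problems with $\tilde O(\sqrt n)$ iterations of linear algebra. This is the closest analogue of the exact case of Corollary 4.4, but it gives no rate $\varepsilon^{-1/2}$ for larger $\varepsilon$. Christiano et al. (2011) give a slow instance for their electrical flow algorithm, while Theorem 4.1 holds for every reweighting rule allowed by Definition 3.1.

**Techniques.** Revealing a chain one link at a time is the idea behind the parallel lower bound of Nemirovski (1994). Our two graphs differ by the switching of Godsil and McKay (1982). Grouping 2-FWL rounds into steps that close a matrix algebra follows Lichter et al. (2019). Bounding heat kernel gradients by entropy growth is a standard tool for random walks (see Benjamini et al., 2015). Proposition 3.2 adapts the simulation of 2-FWL by matrix products of Maron et al. (2019).

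## 6 Conclusion

We compared two uses of decomposition coordinates on one long-range task. For additive estimation of bipartite matchings on sufficiently large graphs, filters that pool the coordinates need nearly as many layers as message passing. Inner products between points reduce the depth to about its square root. This gives the point set view a provable advantage on a property that all three models can express.

## 7 Limitations

The upper bound is a statement about expressivity. It gives no efficient readout, no useful width bound and no training guarantee. We do not know whether $\varepsilon^{-1/2}$ is optimal for PST, and our bounds do not separate the models for exact matching.

The lower bound excludes node identifiers and random features, with which a single rank computation gives the matching size (Lovász, 1979). It also excludes the inner product of a point with itself. It therefore does not cover leverage scores, return probability encodings or the DeepSet encoder of Wang et al. (2024).

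## A Proof

### A.1 Proof of Proposition 3.2

The identity plus the Laplacian has full rank, so its eigenvector matrix $U$ is orthogonal. Start with the vector channels $U$ and $U\,\mathrm{diag}(\Lambda)$. Their inner products determine equality and adjacency, and the scalar channels supply the sides. The first layer can therefore use the 0/1 matrices of the colors of $\chi^0$ as its attention scores.

Suppose a layer has as scores the matrices $C_a$ of the colors of $\chi^r$. Let every channel of $v'$ equal $U$. The new vector channels are then $C_aU$, and $U$ remains available as their sum over the diagonal colors.

The next layer sees the inner products $(C_aC_b^T)_{ij}$ and $(C_a)_{ij}$. These determine $\chi^{r+1}(i,j)$, so its scores can be the color matrices of $\chi^{r+1}$. In layer $R+1$, set all channels of $s'$ to 1. Sum pooling then returns the histogram of $\chi^R$. ∎

### A.2 Proof of Theorem 4.1

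Let $N=2^\kappa$ with $\kappa\ge16$, and let $k$ be the power of two with $4\kappa\le k<8\kappa$. Put
$$\gamma=32kN,\qquad s=4kN\gamma,\qquad \delta=\frac{s}{16N}=8k^2N.$$
All three are powers of two. Note that $ks/\gamma=\delta/2$ and $kN\le\delta/2$.

**Lemma A.1.** *For $N\le\ell<2N$ there is a list of exactly $k$ powers of two $\lambda$, each less than $s$ and two of them equal to 8, such that*
$$\sum\lambda=k\gamma\ell,\qquad \sum s/\lambda\le 3s/8+\delta/2.$$

*Proof.* Begin with $8,8,16,\dots,\gamma/2$. These $\log_2\gamma-2$ numbers have sum $\gamma$, and their reciprocals sum to less than $3/8$.

The number of remaining terms is $k'=k-\log_2\gamma+2$, which satisfies $\log_2(2kN)\le k'\le k\ell-1$. Take the binary expansion of $k\ell-1$ and split terms in half until there are exactly $k'$ of them. Multiply these terms by $\gamma$ and append them. They add at most $ks/\gamma=\delta/2$ to $\sum s/\lambda$. Every term is at most $k\gamma\ell<s$. ∎

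**Construction.** The right side consists of blocks $B_1,\dots,B_{2N}$, each of size $s$. The last $N$ blocks form the *reservoir*.

A group of $z$ left nodes can be joined biregularly to a block, with $b\le s$ edges per left node, whenever $s$ divides $zb$. To do so, join the $i$-th node to the residues $ib,\dots,ib+b-1$ modulo $s$. All carrier and mask groups below are joined in this way.

For $t=1,\dots,N-1$, let $\ell_t=2N-t-1$ be the number of blocks after $B_{t+1}$. Gate $t$ consists of the following left groups, which have *index* $t$.

- **Carriers.** For each $\lambda$ in the list of Lemma A.1 for $\ell_t$, take a group of $s/\lambda$ nodes. Each has $s-\lambda$ neighbors in $B_t$ and $\lambda$ neighbors in $B_{t+1}$.
- **Masks.** Take one group of $ks/\gamma$ nodes. Each has $s-\gamma\ell_t$ neighbors in $B_t$, none in $B_{t+1}$, and $\gamma$ in each later block.

A node of $B_{t+1}$ has one neighbor in each of the $k$ carrier groups of gate $t$. A node of a later block has $k$ neighbors among its masks. Lemma A.1 gives the cancellation
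$$\sum_\lambda(s-\lambda)=k(s-\gamma\ell_t).\tag{1}$$

Next we add the **switch nodes**. Split $B_N$ and every reservoir block into parts 1, 2, 3 of sizes $s/4,s/4,s/2$. For each reservoir block $B_y$, add $\delta/16$ quadruples $q_0,q_1,q_2,q_3$ of left nodes.

- In $G$, join part $i$ of $B_y$ completely to $q_0$ and $q_i$. Join part $i$ of $B_N$ completely to the other two nodes.
- In $G'$, exchange the roles of $B_y$ and $B_N$.

This is the only difference between the graphs.

It remains to equalize degrees. Let $o_y$ be the degree of a node of $B_y$ so far, not counting the carriers of gate $y$. It is constant on the block. The masks of gate $y$ contribute at most $\delta/2$, and each earlier gate contributes $k$. Switch nodes contribute $s/128$ if $y=N$, and $\delta/8$ if $y>N$. Hence $o_y\le\delta$ for $y\ne N$, and $o_N\le\delta+s/128$.

For $y<N$, gate $y$ has $n_y\le3s/8+\delta/2$ carriers, which contribute a further $n_y-k$ to the degree. So all right degrees are below $s-\delta$. Add a **padding** group of index $y$, joined completely to $B_y$, that raises the degree there to exactly $s-\delta$.

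For $y\le N$, call the carriers and padding nodes of index $y$ the *home nodes* of $B_y$. Their number is $s-f_y$, where
$$f_y=\delta+o_y-k\quad(y<N),\qquad f_N=\delta+o_N.$$
Thus $f_y\ge0$, and $F=\sum_{y\le N}f_y\le2N\delta+s/128<s/4$. Finally, add $F$ more padding nodes to $B_1$ and count them as home nodes.

There are now exactly $Ns$ home nodes. Every left node has degree $s$. Every right node has degree $s-\delta$, except those of $B_1$, which have degree $s-\delta+F$.

**Lemma A.2.** *$G$ has a matching that covers the left side, and $\nu(G')\le\nu(G)-s/256$.*

*Proof.* We give a fractional matching of $G$ in which every left node has load 1. First let each home node spread its unit evenly over its neighbors in its own block. In gate $t$, the two carrier groups with $\lambda=8$ contain $s/4$ nodes. Let them move a total weight of $f_{t+1}+\dots+f_N<s/4$ evenly from $B_t$ to $B_{t+1}$. Each of $B_1,\dots,B_N$ then receives weight exactly $s$, spread uniformly.

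There are fewer than $N\delta/2$ masks. Let them spread evenly over their reservoir neighbors, which gives load at most $\delta/(2s)$. Let the switch nodes do the same. Each quadruple gives load at most $5/s$ in its block, so together they give at most $5\delta/(16s)$. The padding of a reservoir block gives load at most $1-\delta/s$. All loads are therefore at most 1.

In $G'$, the $Ns$ home nodes and the $N\delta/16=s/256$ nodes $q_0$ have all their neighbors in $B_1\cup\dots\cup B_N$. This set has size $Ns$, so at least $s/256$ left nodes are unmatched. ∎

For $1\le t\le N$, let $\mathcal P_t$ be the partition with the following classes:

- each block $B_y$ with $y<t$;
- each left group of index less than $t$;
- the set $X_t$ of all other right nodes;
- the set $Y_t$ of all other left nodes, which contains every switch node.

For $t<N$, define a vector $\alpha_t$ as follows. For $q\in Y_t$, let $\alpha_t(q)$ be the number of neighbors of $q$ in $B_t$. Let $\alpha_t$ be zero elsewhere. Let $\mathcal W_t$ be the span of $\mathbf 1_{B_t}$, $\alpha_t$ and the class indicators of $\mathcal P_t$.

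**Lemma A.3.** *For $t<N$, the space $\mathcal W_t$ is invariant under the adjacency matrix $A$ of $G$, under $J$, and under restriction to any class of $\mathcal P_t$. Its vectors are constant on the classes of $\mathcal P_{t+1}$.*

*Proof.* The vector $\alpha_t$ is supported on the groups of index $t$ and is constant on each of them. Also $B_t\subseteq X_t$ and $\mathbf 1\in\mathcal W_t$. This proves everything except invariance under $A$, which we check on the generators.

- For a left group $S$ of index less than $t$, the vector $A\mathbf 1_S$ is constant on each block. It takes a single value on all blocks after $B_t$.
- For $y<t$, the vector $A\mathbf 1_{B_y}$ is a combination of indicators of groups of index less than $t$. The vector $A\mathbf 1_{B_t}$ is such a combination plus $\alpha_t$.
- The vector $A\alpha_t$ is constant on each block. Its value on $B_{t+1}$ is the left side of (1), and its value on every later block is the right side of (1). These are equal.
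- $A$ maps the indicator of each side to the degree vector of the other side, which lies in $\mathcal W_t$. Subtracting vectors already treated gives $A\mathbf 1_{X_t},A\mathbf 1_{Y_t}\in\mathcal W_t$. ∎

**Lemma A.4.** *Let $t<N$. Suppose the node features are the same in $G$ and $G'$ and are constant on the classes of $\mathcal P_t$. After a filter layer, they are the same in $G$ and $G'$ and are constant on the classes of $\mathcal P_{t+1}$.*

*Proof.* Let $O$ act as $\frac12J-I$ on each switch quadruple, and as the identity elsewhere. It is symmetric and orthogonal, fixes $\mathbf 1$, and commutes with restriction to each class of $\mathcal P_t$. On a quadruple, it maps the indicator of a pair to the indicator of the complementary pair. Every right node has zero or two neighbors in each quadruple, so the adjacency matrix of $G'$ is $OAO$.

Let $Z$ and $Z'$ be the matrices that a head builds on $G$ and $G'$. For each pair of channels, $Z$ is a linear combination of $I$, $A$ and $J$ restricted to pairs of classes of $\mathcal P_t$. Letting $O$ act on every channel, we get $Z'=OZO$.

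The two spectra are therefore equal. So the head outputs $p(Z)\xi(h)$ on $G$ and $p(Z')\xi(h)$ on $G'$, for one polynomial $p$. By Lemma A.3, every channel of $p(Z)\xi(h)$ lies in $\mathcal W_t$. It is thus constant on the classes of $\mathcal P_{t+1}$, and is fixed by $O$. Hence
$$p(Z')\xi(h)=O\,p(Z)\,O\,\xi(h)=p(Z)\xi(h).\qquad∎$$

The input features are constant on the classes of $\mathcal P_1$. By induction, a filter network with fewer than $N$ layers gives the same output on $G$ and $G'$.

By Lemma A.2, the graphs have $n_0\le4Ns=O(N^3\log^2N)$ nodes, and their matching sizes differ by at least $n_0/(1024N)$. For $n\ge n_0$, take $\lfloor n/n_0\rfloor$ disjoint copies and add isolated nodes. Merge corresponding blocks and groups across the copies, and make the isolated nodes one extra class. Lemmas A.3 and A.4 hold unchanged, and the matching sizes differ by more than $n/(2048N)$.

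Finally, let $N$ be the largest power of two not exceeding $1/(4096\varepsilon)$. ∎

### A.3 Proof of Proposition 4.2

We first set up a tool that Theorem 4.3 also uses. A *filtration* of two graphs $G,G'$ colors their nodes and edges at each *level* $t=0,\dots,T$, subject to three conditions.

- **(F1)** Each level refines the previous one. A node's color determines its side. An edge's color determines the colors of its endpoints at the same level.
- **(F2)** For $t\ge1$, the level-$t$ color of a node determines its number of incident edges of each level-$(t-1)$ color.
- **(F3)** Every color occurs equally often in $G$ and $G'$.

Fix a maximum matching $M$ of $G$. For $e\in M$, let $K_t(e)$ be the set of edges of $G'$ with the same level-$t$ color as $e$. These sets are nonempty, decreasing in $t$, and of size at most $n^2$. For $t\ge1$, define edge weights on $G'$ by
$$\mu_{e,t}=\frac{\mathbf 1_{K_t(e)}}{|K_{t-1}(e)|},\qquad x_t=\sum_{e\in M}\mu_{e,t}.$$

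**Lemma A.5.** *Each $x_t$ is a fractional matching of $G'$. For any choice of levels $t(e)\ge1$, the weighting $\sum_e\mu_{e,t(e)}$ has all loads at most $1+\ln n$.*

*Proof.* Fix a node $w$ of $G'$. Let $n_t$ be the number of nodes with its level-$t$ color in either graph.

The weighting $\mu_{e,t}$ loads $w$ only if an endpoint of $e$ has this color. By (F2), all $n_t$ nodes of $G'$ with this color meet the same number $d$ of edges of $K_{t-1}(e)$. They lie on one side, so $|K_{t-1}(e)|\ge dn_t$. The load on $w$ is therefore at most $1/n_t$. At most $n_t$ edges of $M$ have such an endpoint, which proves the first claim.

For the second claim, list the edges that load $w$ in order of decreasing $t(e)$. Let $t$ be the level of the $i$-th edge. The first $i$ edges have distinct endpoints with the level-$t$ color of $w$. So $n_t\ge i$, and the $i$-th edge contributes at most $1/i$. ∎

Now suppose $G$ and $G'$ have equal color histograms after $T+1$ rounds of color refinement. Coloring each edge by the colors of its endpoints gives a filtration with levels $0,\dots,T$. Since $r\ge1+\ln r$ for $r>0$, the average weight of $x_1,\dots,x_T$ is
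$$\frac1T\sum_{e\in M}\sum_{t=1}^T\frac{|K_t(e)|}{|K_{t-1}(e)|}\ \ge\ |M|\Big(1-\frac{2\ln n}{T}\Big).$$
By Lemma A.5 and symmetry, $|\nu(G)-\nu(G')|\le n\ln n/T$.

An MPNN with $T+1$ layers computes the histogram (Xu et al., 2019). Let its readout return the matching size of a fixed graph with that histogram, and take $T=\lceil\varepsilon^{-1}\ln n\rceil$. ∎

### A.4 Proof of Theorem 4.3

Write $L=\lceil\log_2n\rceil$, and call round $2Lt$ of 2-FWL *level* $t$. We assume that $G$ and $G'$ agree up to the last level used below, and we count the levels at the end.

Color a node $v$ by the color of $(v,v)$. Color an edge by the color of its (left, right) pair. This is a filtration, and we keep the notation $M,K_t,\mu_{e,t},x_t$ of Appendix A.3. Suppose for a contradiction that
$$D=\nu(G)-\nu(G')\ge\varepsilon n\ge1.$$

**Step 1: Projections.** All vectors and matrices below are indexed by the nodes of $G'$. A vector or matrix *has level $t$* if its entries depend only on level-$t$ colors. A level-$t$ vector also has a value at each node of $G$, given by the node's color. By (F3), the multiset of its values on any node class is the same in both graphs.

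Let $\mathcal A_t$ be the algebra generated by the level-$t$ matrices. It contains $I$ and $J$ and is closed under transposition. Its dimension is at most $n^2$, so it is spanned by products of at most $n^2$ generators. Each round of 2-FWL doubles the length of the products whose entries the colors determine. Hence every element of $\mathcal A_t$ has level $t+1$.

Let $E_t$ be the orthogonal projection onto the level-$t$ vectors. Let $\Pi_t$ be the orthogonal projection onto $\mathcal A_t\mathbf 1$. For $S\in\mathcal A_t$, the vector $S\mathbf 1$ is the diagonal of $SJ$, so it has level $t+1$. The ranges are therefore nested:
$$E_t\le\Pi_t\le E_{t+1}.\tag{2}$$
The range of $\Pi_t$ is invariant under $\mathcal A_t$, which is closed under transposition. So $\Pi_t$ commutes with $\mathcal A_t$.

We use the Rademacher–Menshov inequality in the following form. For an interval $\mathcal I$ of levels and any vector $z$,
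$$\Big\|\max_{t\in\mathcal I}|\Pi_tz|\Big\|_2\le(2+\log_2|\mathcal I|)\,\|z\|_2,\tag{3}$$
where the maximum is entrywise. Indeed, each $\Pi_tz$ is a partial sum of orthogonal increments. It is a sum of at most one dyadic block of increments of each length. The squared norms of the blocks of any one length add up to at most $\|z\|_2^2$.

**Step 2: An identity for the gap.** Let $y$ be the indicator of a minimum vertex cover of $G'$. Put $f=y$ on the right side and $f=1-y$ on the left side. For an edge with left end $u$ and right end $v$, write $\nabla z=z(v)-z(u)$. Then
$$\nabla f=y(u)+y(v)-1\in\{0,1\}.$$
Let $V_0$ be the set of nodes of $G$ not covered by $M$. Define
$$g_t=\Pi_tf,\qquad c_t=\langle x_t,\nabla f\rangle,\qquad b_t=\sum_{v\in V_0}(E_ty)(v),\qquad a_t=c_t+b_t+D.$$
Both $c_t$ and $b_t$ are nonnegative, and $D\le a_t\le2n$.

The functional $z\mapsto\langle x_t,\nabla z\rangle$ is the inner product with the signed load vector of $x_t$. That vector lies in $\mathcal A_t\mathbf 1$, so $c_t=\langle x_t,\nabla g_t\rangle$.

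The vector $g_t$ equals $\Pi_ty$ on the right side and $1-\Pi_ty$ on the left side. The entries of $\Pi_ty$ sum to $\nu(G')$. Evaluating on $G$ gives
$$\sum_{e\in M}\nabla g_t(e)=-D-\sum_{v\in V_0}(\Pi_ty)(v).$$
Combining these two facts, we obtain
$$a_t=\sum_{e\in M}\Big(\langle\mu_{e,t},\nabla g_t\rangle-\nabla g_t(e)\Big)-\sum_{v\in V_0}\big((\Pi_t-E_t)y\big)(v).\tag{4}$$

Call a set of $4(2L+1)$ consecutive positive levels a *window*. Steps 3 to 6 prove the following estimate.

**Lemma A.6.** *Let $W$ be a window and let $a^*=\max_{j\in W}a_j$. Let $\mathcal I$ be an interval of later levels with $\log|\mathcal I|=O(L)$, followed by one more window. Then*
$$\sum_{t\in\mathcal I}a_t=O\big(L^6\sqrt{na^*}\big).$$

**Step 3: The uncovered nodes.** Fix $j\in W$ and put $z=\sum_{t\in\mathcal I}(\Pi_t-E_t)y$. By (2), the operator applied to $y$ is an orthogonal projection. It commutes with restriction to each level-$j$ node class $B$.

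Hence $\sum_{v\in B}z(v)^2\le y(B)$ in both graphs, where $y(B)$ counts the cover nodes of that color. Two applications of Cauchy–Schwarz give
$$\Big|\sum_{v\in V_0}z(v)\Big|\le\sum_B\sqrt{|V_0\cap B|\,y(B)}\le\Big(\sum_B|B|\Big)^{1/2}\Big(\sum_B\frac{|V_0\cap B|\,y(B)}{|B|}\Big)^{1/2}=\sqrt{nb_j}.\tag{5}$$

**Step 4: The matched edges.** Let $\mathcal I^+$ be $\mathcal I$ together with the window after it. On the edges of $G'$, define the entrywise maxima
$$\Gamma=\max_{t\in\mathcal I}|\nabla g_t|,\qquad m_e=\max_{t\in\mathcal I^+}\mu_{e,t}.$$
Sort the levels $t\in\mathcal I^+$ into $O(L)$ bins by the value of $\lfloor\log_2|K_{t-1}(e)|\rfloor$. If $t'$ is the first level in the bin of $t$, then $\mu_{e,t}\le2\mu_{e,t'}$. Applying Lemma A.5 once for each bin gives
$$\text{each }m_e\text{ has total weight }O(L),\qquad\text{and}\qquad\sum_em_e\text{ has loads }O(L^2).\tag{6}$$

Fix $e\in M$ and abbreviate $K_t=K_t(e)$. Since $g_t$ has level $t+1$, the function $\nabla g_t$ equals $\nabla g_t(e)$ on all of $K_{t+1}$. Therefore, for $t\in\mathcal I$,
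$$\big|\langle\mu_{e,t},\nabla g_t\rangle-\nabla g_t(e)\big|\le\Big(1-\frac{|K_{t+1}|}{|K_{t-1}|}\Big)|\nabla g_t(e)|+\sum_{e'\in K_t\setminus K_{t+1}}m_e(e')\Gamma(e').$$
We sum this over $t\in\mathcal I$, using three observations.

- The sets $K_t\setminus K_{t+1}$ are disjoint, so the last terms add up to at most $\langle m_e,\Gamma\rangle$.
- The coefficients in parentheses add up to at most $\sum_t\ln(|K_{t-1}|/|K_{t+1}|)\le4\ln n$.
- The window after $\mathcal I$ contains a level $t'$ with $|K_{t'}|\ge|K_{t'-1}|/2$. Then $\mu_{e,t'}$ has weight at least $1/2$ and is supported in $K_{t+1}$. So $|\nabla g_t(e)|\le2\langle m_e,\Gamma\rangle$.

Together with (4) and (5), this yields
$$\sum_{t\in\mathcal I}a_t\le O(L)\sum_{e\in M}\langle m_e,\Gamma\rangle+\sqrt{na^*}.\tag{7}$$

**Step 5: Heat kernels.** Cut $W$ into $2L+1$ runs $\{j,\dots,j+3\}$. For each $e\in M$, the ratios $|K_{j+3}(e)|/|K_{j-1}(e)|$ of these runs have product at least $n^{-2}$. So one of them is at least $1/2$. Assign $e$ to such a $j$. This partitions $M$ into $O(L)$ sets $M_j$, and each set gets its own diffusion.

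Fix $j$. Let $\Delta$ be the Laplacian of the edge weights $x_j$, and let $P_\tau=e^{-\tau\Delta}$. This matrix is symmetric and stochastic. For an edge $uv$, define
$$d_\tau(uv)^2=\sum_w\Big(\sqrt{P_\tau(u,w)}-\sqrt{P_\tau(v,w)}\Big)^2=2-2\sum_w\sqrt{P_\tau(u,w)}\sqrt{P_\tau(w,v)}.$$
The matrix $\Delta$ has level $j+1$. So $P_\tau$ and its entrywise square root have level $j+2$, and $d_\tau$ depends only on level-$(j+3)$ colors. This is the step that needs inner products between points.

For $e\in M_j$, let $d_\tau(e)$ be the common value of $d_\tau$ on $K_{j+3}(e)$. That set contains the support of $m_e$. It also has weight at least $1/2$ under $\mu_{e,j}$, so
$$\sum_{e\in M_j}d_\tau(e)^2\le2\langle x_j,d_\tau^2\rangle.$$

Let $p$ be a column of $P_\tau$ with $\tau>0$. It is positive on one component of the weighted graph and zero elsewhere. The derivative in $\tau$ of its entropy is
$$\sum_{uv}x_j(uv)(p_u-p_v)(\ln p_u-\ln p_v)\ \ge\ \sum_{uv}x_j(uv)\big(\sqrt{p_u}-\sqrt{p_v}\big)^2,$$
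where the sums run over the edges of that component. The entropy stays in $[0,\ln n]$. Summing over the columns gives
$$\int_0^\infty\langle x_j,d_\tau^2\rangle\,d\tau\le n\ln n.$$
We can therefore choose $\tau_i\in[2^{i-1},2^i]$ for $i=1,\dots,L$ such that
$$\sum_{e\in M_j}d_{\tau_i}(e)^2=O(nL\,2^{-i}).\tag{8}$$
With $\tau_0=0$, this also holds for $i=0$, because $d_0^2=2$.

**Step 6: Summing over scales.** Put
$$z_i=(I-P_{\tau_{i+1}-\tau_i})f\quad(0\le i<L),\qquad z_L=f.$$
Then $f=\sum_{i=0}^LP_{\tau_i}z_i$, by telescoping.

Since $\nabla f$ takes only the values 0 and 1, we have $f^T\Delta f=c_j\le a^*$. The inequality $(1-e^{-r})^2\le r$ gives $\|z_i\|_2^2\le2^{i+1}a^*$ for $i<L$. The same bound holds for $i=L$, because $\|f\|_2^2\le n\le2^L$ and $a^*\ge1$. By (3), the vectors $\psi_i=\max_{t\in\mathcal I}|\Pi_tz_i|$ satisfy
$$\|\psi_i\|_2^2=O(L^2\,2^ia^*).\tag{9}$$

For $t\in\mathcal I$, the projection $\Pi_t$ commutes with every $P_\tau$. Hence $g_t=\sum_iP_{\tau_i}\Pi_tz_i$. For an edge $uv$ of $G'$, Cauchy–Schwarz now gives
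$$\Gamma(uv)\le\sum_i\sum_w\big|P_{\tau_i}(u,w)-P_{\tau_i}(v,w)\big|\,\psi_i(w)\le\sum_id_{\tau_i}(uv)\sqrt{2\theta_i(u)+2\theta_i(v)}.$$
Here $\theta_i=P_{\tau_i}(\psi_i^2)$, with the square taken entrywise. The entries of $\theta_i$ sum to $\|\psi_i\|_2^2$.

Sum this bound against the weights $m_e$ for $e\in M_j$. Apply Cauchy–Schwarz once more, and then (6), (8) and (9):
$$\sum_{e\in M_j}\langle m_e,\Gamma\rangle\le\sum_{i=0}^L\Big(O(L)\sum_{e\in M_j}d_{\tau_i}(e)^2\Big)^{1/2}\Big(O(L^2)\,\|\psi_i\|_2^2\Big)^{1/2}=O\big(L^4\sqrt{na^*}\big).$$
There are $O(L)$ sets $M_j$. Substituting into (7) proves Lemma A.6. ∎

**Step 7: Iteration.** Divide the positive levels into *epochs* of length $T$, a multiple of the window length. Let $\bar a_r$ be the average of $a_t$ over epoch $r$.

Epoch $r$ contains a window on which the average of $a_t$ is at most $\bar a_r$. On that window, $a^*=O(L\bar a_r)$. Apply Lemma A.6 with $\mathcal I$ equal to epoch $r+1$. For an absolute constant $C_0$, we get
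$$T\,\bar a_{r+1}\le C_0L^{6.5}\sqrt{n\bar a_r}\le C_0L^{6.5}\varepsilon^{-1/2}\,\bar a_r,$$
where the second inequality uses $\bar a_r\ge D\ge\varepsilon n$.

Choose $T=\Theta(L^{6.5}\varepsilon^{-1/2})$ large enough that $\bar a_{r+1}\le\bar a_r/2$. The condition $\log T=O(L)$ holds because $\varepsilon\ge1/n$. Since $\bar a_1\le2n$, we obtain $\bar a_{L+3}<1$. This contradicts $a_t\ge D\ge1$.

The argument used $L+3$ epochs and one further window. That is $O(LT)$ levels, or
$$R=O(L^2T)=O(\varepsilon^{-1/2}\log^9n)$$
rounds. So graphs that agree for $R$ rounds satisfy $\nu(G)-\nu(G')<\varepsilon n$. Exchanging $G$ and $G'$ gives the other inequality.

Finally, by Proposition 3.2, a PST with $R+1$ layers computes the histogram of $\chi^R$. Let its readout return the matching size of a fixed graph with that histogram. This network estimates matchings within $\varepsilon$ on $n$ nodes. ∎
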